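# SELECTING AMONG MANY RANDOM PRUNINGS IS EASIER THAN SELECTING BETWEEN TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples are needed to choose among $M$ randomly pruned networks whose last layers are refitted under an $L_1$ constraint. Standard guarantees charge $\epsilon^{-2}\log M$ samples for coming within $\epsilon$ of the best candidate, which is unavoidable for arbitrary pools. We show that the dependence on $M$ reverses when each candidate keeps each of the $d$ neurons of the last hidden layer independently with probability $p\le 1/2$. For the squared loss, with $pd\gtrsim\log^2M$ and $\epsilon\lesssim 1/(pd)$, the minimax sample complexity is

$$\Theta\left(\frac1{\epsilon^2}\min\left\{\log M,\ \frac{\log^2(1/p)}{\log M}\right\}+\frac{pd}{\epsilon}\right).$$

The cost of selection therefore peaks at about $1/p$ candidates and then decreases, although the benchmark keeps improving. Holdout validation attains the bound, with no sparsity, compatibility or gap condition. The proof rests on an inequality that limits the near-ties among random restrictions of a convex program. If the random masks act one layer earlier, $\epsilon^{-2}\log M$ samples are necessary again.

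## 1 INTRODUCTION

A trained network can be pruned in many ways, and only one of the resulting models is usually deployed. *Sample-Efficient Pruning Model Selection via Lasso* (Anonymous, n.d.) treats this choice as a statistical problem. The hidden layers of each candidate are frozen, the last layer is refitted with $L_1$ regularization, and the output is compared with the best candidate carrying its best last layer. That paper calls the difference the *inter-model excess risk*. It states that a sample of order $\epsilon^{-2}\log M$ makes this difference smaller than $\epsilon$, and its large experimental pools are generated by random pruning. Its analysis does not use that randomness, which suggests a question: *when the candidates are random prunings of one network, does a larger pool require more data?*

The usual reasoning says that it does, because each candidate is another chance to overfit. For worst-case pools, every rule that returns a single candidate pays the factor $\log M$ (Juditsky et al., 2008). The same factor appears in bounds for choosing among random projections (Cannings & Samworth, 2017). When the candidates share $d$ features, uniform convergence over the $L_1$ ball replaces it by $\log d$. Neither bound improves as the pool grows.

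Selection is expensive when several candidates have almost the same risk but make different predictions. Random pools rarely contain many such candidates. If one of them nearly ties with the winner while predicting differently, then giving it a few of the winner's neurons makes it strictly better than the winner. The enlarged mask is not much less likely than the original one, so a pool with many such ties would probably have contained a better winner. We turn this observation into a sharp bound.

Our main contributions are as follows:

- For random pruning of the last hidden layer at a fixed rate, we bound the leading term of the sample complexity by $O(1/(\epsilon^2\log M))$ (Theorem 1). This term does not depend on the width. The bound is uniform over data distributions and covers regression and classification.
- We prove a matching lower bound for all learners under the squared loss, including the dependence on the pruning rate (Theorem 2). At one and the same width, choosing between two candidates can cost $\Theta(\epsilon^{-2})$ samples while choosing among $\exp(\epsilon^{-1/3})$ candidates costs $\Theta(\epsilon^{-5/3})$.
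- We show that the decrease persists for arbitrary neuron masks followed by random regrowth, and that it can fail when the preceding layer is pruned (Theorem 3).

## 2 PRELIMINARIES

### 2.1 NOTATIONS

We write $[d]=\{1,\dots,d\}$ and $z_+=\max\{z,0\}$. The symbol $|\cdot|$ denotes Euclidean norm or cardinality. For a function $f$ of the input, $\|f\|^2=\mathbb E|f(x)|^2$. For a vector $g$ and an index set $T$, we put $g(T)=\sum_{i\in T}g_i$. The constants $c,C>0$ may change from line to line.

### 2.2 PROBLEM SETUP

**Random pruning pools.** Let $\phi_1,\dots,\phi_d:\mathcal X\to[-1,1]$ be the neurons of the last hidden layer of a frozen network of any depth. A *head* is a tuple $w=(w_1,\dots,w_d)$ with $w_i\in\mathbb R^{d_y}$. A *mask* is the set $S\subseteq[d]$ of retained neurons. It determines the class

$$\mathcal F_S=\Big\{\sum_{i\in S}\phi_i(\cdot)\,w_i:\ \sum_{i\in S}\|w_i\|_1\le1\Big\}.$$

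The data distribution $\mathcal P$ is fixed first. Masks $S_1,\dots,S_M$, with $M\ge2$, are then drawn independently of an i.i.d. sample of size $N$ from $\mathcal P$. A learner sees the masks and the sample, and returns an index $\hat m$ and a predictor $\hat f\in\mathcal F_{S_{\hat m}}$.

**Inter-model excess risk.** We use the criterion of Anonymous (n.d.), with the norm bound imposed as a constraint. The two versions agree whenever the unconstrained optimal heads lie in the $L_1$ ball.

**Definition 1** (Risk & Refitted Risk). *The risk of $f$ is $\mu(f)=\mathbb E\,\ell(f(x),y)$. The refitted risk of a mask is $F(S)=\min_{f\in\mathcal F_S}\mu(f)$, and $f_S$ denotes a fixed minimizer.*

**Definition 2** (Inter-Model Excess Risk). *Let $m^*$ be the smallest index minimizing $F(S_m)$. The inter-model excess risk of the learner is $\mathcal E=\mu(\hat f)-F(S_{m^*})$.*

Probabilities are taken over the masks, the sample and any randomness of the learner.

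## 3 MAIN RESULTS

### 3.1 ALGORITHM

The gain comes from the pool, and ordinary holdout validation realizes it. The procedure does not need to know how the masks were drawn.

---

**Algorithm 1** Holdout Selection with Constrained Lasso Heads

1. **Inputs:** masks $S_1,\dots,S_M$ and $N=2n$ samples.
2. *Fitting step:* for each $m$, let $\hat f_m$ minimize the empirical risk over $\mathcal F_{S_m}$ on the first $n$ samples.
3. *Selection step:* let $\hat m$ minimize the empirical risk of $\hat f_m$ on the last $n$ samples.
4. **Return:** $\hat m$ and $\hat f_{\hat m}$.

---

The error of the fitting step is $\epsilon_{\rm fit}=\max_m\{\mu(\hat f_m)-F(S_m)\}$. Theorem 1 remains valid if this step is replaced by any rule that uses only the masks and the first $n$ samples and returns $\hat f_m\in\mathcal F_{S_m}$.

### 3.2 SAMPLE COMPLEXITY

**Assumption 1** (Loss). *The risk $\mu(0)$ is finite. For some $\kappa\ge4$, all labels $y$, and all $u,u'$ in the Euclidean unit ball, $|\nabla\ell(u,y)|\le\kappa$ and*

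$$\kappa^{-1}|u'-u|^2\le\ell(u',y)-\ell(u,y)-\langle\nabla\ell(u,y),u'-u\rangle\le\kappa|u'-u|^2.$$

**Assumption 2** (Random Masks). *The events $\{i\in S_m\}$, for $i\in[d]$ and $m\in[M]$, are mutually independent. Each has probability at least $p$, where $0<p\le1/2$.*

**Discussion of Assumptions.** The squared loss with $|y|\le1$ satisfies Assumption 1 with $\kappa=4$. Cross-entropy with a reference class satisfies it with $\kappa$ depending on the number of classes. Other bounds on the features or the head are handled by rescaling, which changes $\kappa$. Assumption 2 allows the retention probabilities to depend on importance scores computed without the sample. The neurons may be arbitrarily correlated, and every candidate may be misspecified.

**Theorem 1** (Upper Bound). *Suppose Assumptions 1 and 2 hold and the masks are identically distributed. For $\delta\in(0,1/2]$, put*

$$\Lambda=\log\frac M\delta,\qquad H=\log\frac1{p\delta},\qquad V=\min\Big\{\Lambda,\frac{H^2}{\log M}\Big\}.$$

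*With probability at least $1-\delta$, Algorithm 1 satisfies both*

$$\mathcal E\le C\Big(\sqrt{\frac Vn}+\frac{\Lambda^2}n+\epsilon_{\rm fit}\Big)\qquad\text{and}\qquad \mathcal E\le C\Big(\sqrt{\frac Hn}+\frac{\Lambda}n+\epsilon_{\rm fit}\Big),\tag{1}$$

*where $C$ depends only on $\kappa$. If the masks are not identically distributed, the same holds with $H=\log\frac{\log(eM)}{p\delta}$.*

**Discussion of Theorem 1.** Fix $p$ and $\delta$, and take identically distributed masks. In the first bound, the coefficient of $n^{-1/2}$ is of order $(\log M)^{-1/2}$. In the second it is a constant, and the remainder is smaller.

The proof establishes three properties of the pool. The winner's risk is within $O(1/\log M)$ of that of the refitted unpruned network (Lemma 1). Its expected lead over the runner-up is only $O(1/\log^2M)$ (Lemma 2). This lead bounds a weighted count of the near-ties (Lemma 3). For exact ties, the last two properties give

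$$\mathbb E\sum_{m:\,F(S_m)=F(S_{m^*})}\|f_{S_m}-f_{S_{m^*}}\|^4\ \le\ \frac Cp\Big(\frac{\log(1/p)}{\log M}\Big)^2 .$$

For the lower bound, consider the squared loss with $d_y=1$ and $|y|\le1$, and let every retention probability equal $p$. Let $N^*(\epsilon,\delta)$ be the least sample size at which some learner has $\mathbb P(\mathcal E>\epsilon)\le\delta$ for all features and distributions.

**Theorem 2** (Minimax Sample Complexity). *There are absolute constants $c_0,C_0,\delta_0>0$ such that, whenever $M\ge2$, $0<p\le1/2$, $pd\ge C_0\log^2M$ and $0<\epsilon\le c_0/(pd)$,*

$$N^*(\epsilon,\delta_0)\asymp\frac1{\epsilon^2}\min\Big\{\log M,\frac{\log^2(1/p)}{\log M}\Big\}+\frac{pd}\epsilon .\tag{2}$$

*The implied constants are absolute. Algorithm 1 attains the upper bound. The lower bound holds even if the learner's head is unconstrained in norm.*

**Discussion of Theorem 2.** The second term is the cost of fitting a head on about $pd$ neurons. The first is the cost of selection, and it dominates as $\epsilon\to0$. It follows the classical $\log M$ law until $M\approx1/p$. From there on, it is inversely proportional to $\log M$.

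## 4 EXAMPLES

### 4.1 EXAMPLE 1: TWO CANDIDATES VERSUS EXPONENTIALLY MANY

Take $p=1/2$, $d=\lceil 2C_0\epsilon^{-2/3}\rceil$ and $\epsilon$ small. Theorem 2 gives the last column below.

| Pool size | Order of $\epsilon^{-2}\log M$ | Order of $\epsilon^{-2}\log d$ | Minimax sample complexity |
|---|---|---|---|
| $2$ | $\epsilon^{-2}$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\Theta(\epsilon^{-2})$ |
| $\lfloor\exp(\epsilon^{-1/3})\rfloor$ | $\epsilon^{-7/3}$ | $\epsilon^{-2}\log(1/\epsilon)$ | $\Theta(\epsilon^{-5/3})$ |

The larger pool contains only $\exp(O(\sqrt d))$ of the $2^d$ masks, so it is very unlikely to contain the unpruned network.

### 4.2 EXAMPLE 2: ARBITRARY PRUNING METHODS WITH REGROWTH

Start from any $M$ masks of the last hidden layer, chosen without the sample. In each mask, restore every deleted neuron independently with probability $p$. This cannot increase any refitted risk, and the new masks satisfy Assumption 2. For fixed $p$ and $\delta$ and large $M$, Theorem 1 gives $V=O((\log\log M)^2/\log M)$, whichever methods produced the original masks.

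### 4.3 EXAMPLE 3: PRUNING ONE LAYER EARLIER

Our argument needs the head to be able to give a restored neuron an arbitrarily small weight. A frozen layer cannot do this, and the classical rate returns.

**Theorem 3** (Pruning a Frozen Layer). *Let $M\ge8$ and $0<\epsilon\le1/128$. There is a network with one ReLU neuron for which the following holds. Generate $M$ candidates by keeping each incoming weight independently with probability $1/2$, retaining the bias, and allow heads in $[-1,1]$. Under the squared loss with $|y|\le1$, any learner with $\mathbb P(\mathcal E>\epsilon)\le1/5$ for every distribution needs $N\ge c\,\epsilon^{-2}\log M$, where $c$ is absolute.*

## 5 CONCLUSION

For random pruning of the last hidden layer, the statistical cost of selection first rises and then falls as the pool grows. We determined this cost up to constants for the squared loss in the range of Theorem 2. We have not determined the exact rate outside that range, or whether the $\log\log M$ factors in Example 2 are necessary.

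## A RELATED WORK

**Model selection.** The problem and the criterion come from Anonymous (n.d.), and our proofs do not use that paper's theorems. Rules that return one candidate have worst-case rate $\sqrt{\log M/n}$ (Juditsky et al., 2008). Mixing candidates gives the rate $\log M/n$ (Audibert, 2007; Gaïffas & Lecué, 2011), but the mixture generally does not belong to the pool. We use the same gain from strong convexity, though only in the analysis.

The closest general result is that of El Hanchi et al. (2024), who study joint learning of a feature map and a linear head. They show that the global size of the pool eventually stops mattering, at a speed governed by its near-optimal members. Their sample size requirement depends on the risk gaps of the particular distribution. Lecué & Mendelson (2010) bound the error of empirical risk minimization from below through the complexity of the set of minimizers, and Mania et al. (2019) sharpen the union bound when the models are similar. These works take the configuration of the candidates as given. We prove what this configuration looks like in a random pool, uniformly over distributions.

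**Random restrictions.** Cannings & Samworth (2017, Eq. (14)) bound the overfitting caused by choosing among random projections by a quantity that increases with the logarithm of their number. Their loss and projections differ from ours.

Several of our tools are classical. Lemma 5 combines Maurey's sampling argument (Pisier, 1981) with a relaxed greedy step (Barron, 1993). Comparing insertions with deletions in a random subset follows the idea of the sampling lemma (Gärtner & Welzl, 2001). Inequality (8) is the biased edge-isoperimetric inequality (see Kahn & Kalai, 2007), and Lemma 11 is Assouad's argument. To our knowledge, the bounds on the lead and on near-ties, and the resulting sample complexity, are new.

## B UPPER BOUND FOR ALGORITHM 1

In this section, constants depend only on $\kappa$.

### B.1 PRELIMINARY

Let $\mu'(f;\cdot)$ be the derivative of $\mu$ at $f$. Integrating Assumption 1 gives, for $f,g\in\mathcal F_{[d]}$,

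$$\kappa^{-1}\|g-f\|^2\le\mu(g)-\mu(f)-\mu'(f;g-f)\le\kappa\|g-f\|^2.\tag{3}$$

Each $\mathcal F_S$ is convex, so (3) implies

$$\|f-f_S\|^2\le\kappa\,(\mu(f)-F(S))\qquad(f\in\mathcal F_S),\tag{4}$$

$$\mu((1-t)f+tg)\le(1-t)\mu(f)+t\mu(g)-\kappa^{-1}t(1-t)\|f-g\|^2\qquad(0\le t\le1).\tag{5}$$

The function $F$ is nonincreasing under inclusion, and $F(\emptyset)-F([d])\le\kappa$. We use the following notation.

- $h=\log(1/p)$ and $G=\min\{1,H/\log M\}$. Note that $1/G\le\Lambda$ and $G\Lambda\le2H$.
- $\gamma_m=F(S_m)-F(S_{m^*})$ and $\Delta_m=\|f_{S_m}-f_{S_{m^*}}\|\le2$.
- $\Gamma=\min_{m\ne m^*}\gamma_m$ is the winner's lead.
- $\mathcal C=\{m:\Delta_m>0,\ \gamma_m\le\Delta_m^2/(16\kappa)\}$ is the set of near-ties.
- $j_m=1+\lceil16\kappa^3\gamma_m/\Delta_m^4\rceil$ for $m\in\mathcal C$.

The proof of Theorem 1 uses four key lemmas.

**Lemma 1.** *With probability at least $1-\delta/3$, every $m$ satisfies $\Delta_m^2\le16\kappa^2G+2\kappa\gamma_m$.*

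**Lemma 2.** *If the masks are identically distributed, then $\mathbb E\Gamma\le C\min\{1,h/\log M\}^2$.*

**Lemma 3.** *We have $\mathbb E\sum_{m\in\mathcal C}(p/2)^{j_m}\Delta_m^4\le16\kappa^3\,\mathbb E\Gamma$.*

**Lemma 4.** *With probability at least $1-2\delta/3$, there are numbers $0<L_m\le C\Lambda$, determined by the masks and $\mathcal P$, such that $\sum_me^{-L_m}\le\delta/3$ and, for all $m$,*

$$\Delta_m^2L_m\le C\min\{V+\gamma_m\Lambda^2,\ H+\gamma_m\Lambda\}.$$

Sections B.2–B.5 prove these lemmas, Section B.6 proves the theorem, and Section B.7 proves the technical lemmas stated along the way.

### B.2 PROOF OF LEMMA 1

**Lemma 5** (Adding neurons). *For every $f\in\mathcal F_{[d]}$ and integer $j\ge1$, there is a random set $J$ with $|J|\le j$ such that, for all $S\subseteq[d]$ and $t\in[0,1]$,*

$$\mathbb E_JF(S\cup J)\le\mu((1-t)f_S+tf)+\kappa t^2/j.$$

*The law of $J$ does not depend on $S$ or $t$.*

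*Proof of Lemma 1.* Put $\rho=F(S_{m^*})-F([d])$. We first show that $\rho\le4\kappa G$ with probability at least $1-\delta/3$. If $\log M\le4H$, this always holds because $G\ge1/4$.

Otherwise let $r=\lfloor\log M/(2h)\rfloor\ge\log M/(4h)$. Lemma 5 with $f=f_{[d]}$, $S=\emptyset$ and $t=1$ gives a fixed set $T$ with $|T|\le r$ and

$$F(T)-F([d])\le\kappa/r\le4\kappa G.$$

Each mask contains $T$ with probability at least $p^r\ge M^{-1/2}$. Since $M>(2/\delta)^4$, the probability that none does is at most $e^{-\sqrt M}\le\delta/3$.

Finally, (4) with $S=[d]$ and the triangle inequality give $\Delta_m^2\le2\kappa(\rho+\gamma_m)+2\kappa\rho$. $\square$

### B.3 PROOF OF LEMMA 2

**Lemma 6** (Rare improvements are small). *Let $S$ contain each neuron independently with probability at least $p$. If $q=\mathbb P(F(S)<z)\in(0,1)$, then*

$$\mathbb E(z-F(S))_+\le\frac{8\kappa h^2q}{\log^2(1/q)}.$$

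*Proof of Lemma 2.* Let $z_m=\min_{m'\ne m}F(S_{m'})$. Only a strict winner contributes to the following sum, so

$$\Gamma=\sum_{m=1}^M(z_m-F(S_m))_+.\tag{6}$$

Put $\Psi(z)=\mathbb P(F(S_1)<z)$ and $q=\Psi(z_M)=\min_{m<M}\Psi(F(S_m))$. Then $\mathbb Eq$ is the probability that candidate $M$ is the strict winner, so $\mathbb Eq\le1/M$.

For $s\in(0,1)$ we have $\mathbb P(\Psi(F(S_1))>s)\le1-s$. Indeed, if this event is nonempty, it equals $\{F(S_1)\ge z\}$ for the smallest value $z$ of $F$ with $\Psi(z)>s$. Hence

$$\mathbb P(q>M^{-1/2})\le(1-M^{-1/2})^{M-1}\le e^{-\sqrt M/2}.$$

Condition on the first $M-1$ masks. The last term of (6) vanishes if $q=0$. We bound its conditional expectation by Lemma 6 if $0<q\le M^{-1/2}$, and by $\kappa$ otherwise. By symmetry,

$$\mathbb E\Gamma\le\frac{32\kappa h^2}{\log^2M}\,M\,\mathbb Eq+\kappa Me^{-\sqrt M/2}\le\frac{Ch^2}{\log^2M},$$

where we used $h\ge\log2$. Also $\Gamma\le\kappa$, which completes the proof. $\square$

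### B.4 PROOF OF LEMMA 3

*Proof of Lemma 3.* For each $m$, let $f^{(m)}=f_{S_{m'}}$, where $m'\ne m$ is the smallest index attaining $z_m$. Let $J$ be the random set of Lemma 5 for $f^{(m)}$ and $j$, and define

$$U_{m,j}=\mathbb E_J\,(z_m-F(S_m\cup J))_+.$$

**Step 1: Bounding $U_{m,j}$ from above.** Both $z_m$ and the law of $J$ depend only on the other masks. Fix those masks and $J$. By Assumption 2, the set $S_m\cup J$ has the law of $S_m$ conditioned on $J\subseteq S_m$, and this event has probability at least $p^j$. Thus

$$\mathbb EU_{m,j}\le p^{-j}\,\mathbb E(z_m-F(S_m))_+.$$

Identity (6) holds for any masks, so summing gives

$$\mathbb E\sum_m\sum_{j\ge1}(p/2)^jU_{m,j}\le\mathbb E\Gamma.\tag{7}$$

**Step 2: Bounding $U_{m,j_m}$ from below.** Let $m\in\mathcal C$. Then $m\ne m^*$, so $f^{(m)}=f_{S_{m^*}}$. Take $j=j_m$ and $t=j\Delta_m^2/(4\kappa^2)$. We have $t\le1/2$, because

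$$j\Delta_m^2\le2\Delta_m^2+16\kappa^3\gamma_m/\Delta_m^2\le8+\kappa^2\le2\kappa^2.$$

Lemma 5 and (5) now give

$$U_{m,j}\ge z_m-\mathbb E_JF(S_m\cup J)\ge-\gamma_m+\frac{t\Delta_m^2}{2\kappa}-\frac{\kappa t^2}j=\frac{j\Delta_m^4}{16\kappa^3}-\gamma_m\ge\frac{\Delta_m^4}{16\kappa^3}.$$

All terms in (7) are nonnegative. Keeping those with $m\in\mathcal C$ and $j=j_m$ proves the lemma. $\square$

### B.5 PROOF OF LEMMA 4

*Proof of Lemma 4.* In both cases of Theorem 1, $\mathbb E\Gamma\le CG^2e^{2H}$. For identically distributed masks this follows from Lemma 2. In the other case it follows from $\Gamma\le\kappa$ and $Ge^H\ge1$.

Set $\pi_m=0$ for $m\notin\mathcal C$, and

$$\pi_m=\frac{\delta\,(p/2)^{j_m}\Delta_m^4}{C_1G^2e^{2H}}\qquad(m\in\mathcal C).$$

For a large enough $C_1$, Lemma 3 and Markov's inequality show that $\sum_m\pi_m\le1$ with probability at least $1-\delta/3$. We work on this event and on that of Lemma 1. Define

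$$L_m=\log(6/\delta)+\min\{\log M,\log(1/\pi_m)\}.$$

Then $0<L_m\le C\Lambda$ and $\sum_me^{-L_m}\le(\delta/6)\sum_m(1/M+\pi_m)\le\delta/3$. Lemma 1 and $G\Lambda\le2H$ give $\Delta_m^2L_m\le C(H+\gamma_m\Lambda)$.

For the other bound, we claim that

$$\Delta_m^2L_m\le C(GH+\gamma_m\Lambda/G).$$

If $m\notin\mathcal C$, then $\Delta_m^2\le16\kappa\gamma_m$ and the claim follows from $L_m\le C\Lambda$. It follows in the same way if $\Delta_m^2\le GH/\Lambda$.

It remains to treat $m\in\mathcal C$ with $\Delta_m^2>GH/\Lambda$. Lemma 1 and the definition of $\mathcal C$ give $\Delta_m^2\le19\kappa^2G$. Since $\log(2/p)\le H$,

$$L_m\le CH+2\log(G/\Delta_m^2)+CH\gamma_m/\Delta_m^4.$$

Multiplying by $\Delta_m^2$ and using $\Delta_m^2\log(G/\Delta_m^2)\le G$, we obtain

$$\Delta_m^2L_m\le CGH+CH\gamma_m/\Delta_m^2\le C(GH+\gamma_m\Lambda/G).$$

This proves the claim. The lemma follows because also $\Delta_m^2L_m\le C\Lambda$, while $\min\{\Lambda,GH\}\le V$ and $1/G\le\Lambda$. $\square$

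### B.6 MAIN PROOF OF THEOREM 1

*Proof of Theorem 1.* Condition on masks for which Lemma 4 holds, and on the first $n$ samples. By (4),

$$\|\hat f_m-\hat f_{m^*}\|\le\Delta_m+2\sqrt{\kappa\epsilon_{\rm fit}}.$$

The variable $Z_m=\ell(\hat f_m(x),y)-\ell(\hat f_{m^*}(x),y)$ satisfies $|Z_m|\le2\kappa$ and $\mathbb EZ_m^2\le\kappa^2\|\hat f_m-\hat f_{m^*}\|^2$. Let $\bar Z_m$ be its average over the last $n$ samples. Bernstein's inequality at level $e^{-L_m}$ and a union bound show that, with probability at least $1-\delta/3$, all $m$ satisfy

$$\mathbb EZ_m-\bar Z_m\le\kappa\big(\Delta_m+2\sqrt{\kappa\epsilon_{\rm fit}}\big)\sqrt{2L_m/n}+3\kappa L_m/n.$$

The selection step ensures $\bar Z_{\hat m}\le0$, and $\mu(\hat f_{m^*})\le F(S_{m^*})+\epsilon_{\rm fit}$. Therefore

$$\mathcal E\le C\Big(\epsilon_{\rm fit}+\Lambda/n+\sqrt{\Delta_{\hat m}^2L_{\hat m}/n}\Big).$$

Since $\gamma_{\hat m}\le\mathcal E$, Lemma 4 bounds the square root by $C\sqrt{V/n}+C\sqrt{\mathcal E\Lambda^2/n}$. The inequality $C\sqrt{\mathcal Es}\le\mathcal E/2+C^2s/2$ then gives the first bound in (1). The other estimate in Lemma 4 gives the second bound in the same way. $\square$

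### B.7 PROOFS FOR TECHNICAL LEMMAS

#### B.7.1 PROOF OF LEMMA 5

*Proof of Lemma 5.* Fix a feasible head $w$ representing $f$, and put $a_i=\|w_i\|_1$. Let $g$ equal $\phi_iw_i/a_i$ with probability $a_i$, and $0$ with the remaining probability. Then $\mathbb Eg=f$ and $\|g\|\le1$.

Let $\bar g$ be the average of $j$ independent copies of $g$, and let $J$ be the set of indices drawn. Then $\mathbb E\|\bar g-f\|^2\le1/j$ and $(1-t)f_S+t\bar g\in\mathcal F_{S\cup J}$. Apply the upper bound in (3) at the point $(1-t)f_S+tf$ and take expectations. The linear term vanishes, and the quadratic term is at most $\kappa t^2/j$. $\square$

#### B.7.2 PROOF OF LEMMA 6

*Proof of Lemma 6.* **Step 1: Deleting a neuron.** We show that every set $S$ satisfies

$$\sum_{i}\sqrt{F(S\setminus\{i\})-F(S)}\le2\sqrt\kappa .$$

Let $w$ be an optimal head for $S$ and $a_i=\|w_i\|_1$. Since $\sum_ia_i\le1$, it suffices to prove $F(S\setminus\{i\})-F(S)\le4\kappa a_i^2$. This is clear if $a_i=0$. It holds if $a_i=1$ because any two values of $F$ differ by at most $\kappa$.

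Otherwise write $f_S=a_ig+(1-a_i)g'$, where $g=\phi_iw_i/a_i\in\mathcal F_S$ and $g'\in\mathcal F_{S\setminus\{i\}}$. The point $f_S$ is an interior minimizer of $\mu$ on the segment $[g,g']$, so $\mu'(f_S;g'-f_S)=0$. As $\|g'-f_S\|\le2a_i$, inequality (3) gives $\mu(g')\le F(S)+4\kappa a_i^2$.

Now let $u(S)=\sqrt{(z-F(S))_+}$, which is nondecreasing in $S$, and write $u_i(S)=u(S\setminus\{i\})$. Subadditivity of the square root yields

$$\sum_i(u-u_i)\le2\sqrt\kappa\;\mathbf 1\{u>0\}.$$

**Step 2: Isoperimetry.** Every increasing event $\mathcal A$ satisfies

$$\mathbb P(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le h\sum_i\mathbb P(S\in\mathcal A,\ S\setminus\{i\}\notin\mathcal A).\tag{8}$$

To see this, use the subadditivity of entropy for product measures (Boucheron et al., 2013, Theorem 4.10). It states that $\operatorname{Ent}(Z)\le\sum_i\mathbb E\operatorname{Ent}_i(Z)$ for $Z\ge0$. Here $\operatorname{Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$, and $\operatorname{Ent}_i$ is taken over coordinate $i$ alone.

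For $Z=\mathbf 1_{\mathcal A}$, the entropy is the left side of (8). Given the other coordinates, $Z$ is either constant or equal to $\mathbf 1\{i\in S\}$. In the latter case $\operatorname{Ent}_i(Z)=p_i\log(1/p_i)\le hp_i$, where $p_i=\mathbb P(i\in S)$. This proves (8).

**Step 3: Integrating over levels.** For $s\ge0$, the event $\{u>s\}$ is increasing and has probability at most $q$. Hence

$$\log(1/q)\,\mathbb P(u>s)\le h\sum_i\mathbb P(u_i\le s<u).$$

Integrate first against $ds$ and then against $2s\,ds$. By Step 1 and $u^2-u_i^2\le2u(u-u_i)$,

$$\log(1/q)\,\mathbb Eu\le2\sqrt\kappa\,hq,\qquad\log(1/q)\,\mathbb Eu^2\le4\sqrt\kappa\,h\,\mathbb Eu.$$

Combining the two inequalities proves the lemma. $\square$

## C LOWER BOUNDS FOR THE SQUARED LOSS

In this section, all constants are absolute.

### C.1 PRELIMINARY

Put

$$D=pd,\qquad k=\log M,\qquad h=\log(1/p),\qquad\bar h=\min\{h,k\},\qquad\sigma=k/\bar h,\qquad v=\bar h^2/k.$$

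Thus $\bar h\ge\log2$, $\sigma\ge1$, and $v$ is the minimum appearing in (2). We take $\mathcal X=[-1,1]^d$ and $\phi_i(x)=x_i$. Each lower bound draws $\mathcal P$ from a prior that is independent of the masks. A lower bound on the average failure probability therefore holds for some fixed $\mathcal P$. In Lemmas 8 and 9, the learner may use any head supported on its chosen mask.

**Lemma 7** (Ties at the top). *There are integers $t\in[\sigma,C\sigma]$ and $K\le C\sigma/p$ with the following property. Let $T_1,\dots,T_M$ be independent subsets of $[K]$, each containing every element independently with probability $p$. With probability at least $c$:*

*(a) $|T_m|\le t$ for all $m$;*

*(b) the set $\mathcal T=\{m:|T_m|=t\}$ has at most $e^{C\bar h}$ elements;*

*(c) $\mathcal T$ has a subset of size at least $\max\{2,e^{c\bar h}\}$ whose distinct members satisfy $|T_m\cap T_{m'}|\le0.8\,t$.*

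**Lemma 8** (Cost of selection). *If $D\ge C\sigma$, $\epsilon\le c\sigma^{-3}$ and $N\le cv/\epsilon^2$, then every learner has $\mathbb P(\mathcal E>\epsilon)\ge c$ for some distribution.*

**Lemma 9** (Cost of fitting). *If $D\ge6$, $\epsilon\le1/(13D)$ and $N\le cD/\epsilon$, then every learner has $\mathbb P(\mathcal E>\epsilon)\ge1/6$ for some distribution.*

### C.2 PROOF OF LEMMA 7

*Proof of Lemma 7.* We use two standard facts about a binomial variable $X$. First, $\mathbb P(X\ge\lfloor\mathbb EX\rfloor)\ge1/2$. Second, by log-concavity, $\mathbb P(X\ge i+1)/\mathbb P(X\ge i)$ is nonincreasing in $i$.

**Step 1: Choosing $t$ and $K$.** Let $\tau=\lceil A\sigma\rceil$ and $t=\tau-1$, where $A\ge10$ is a constant. Write $Q(K)=\mathbb P(\operatorname{Bin}(K,p)\ge\tau)$.

For $K_0=\lceil\tau/\sqrt p\rceil$, we have $K_0p\le r\tau$ with $r=1.08\sqrt p<0.77$. Chernoff's bound gives

$$Q(K_0)\le(re^{1-r})^\tau\le e^{-ch\tau}\le e^{-cAk}.$$

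The middle inequality holds because $(\log(1/r)-1+r)/h$ is positive and continuous for $p\in(0,1/2]$, and tends to $1/2$ as $p\to0$. Fix $A$ so that $Q(K_0)\le1/(2M)$.

Let $K$ be the largest integer with $Q(K)\le1/(2M)$. Then $K\ge\tau/\sqrt p$, and the first fact gives $K<\tau/p$. If $K+1$ trials contain $\tau$ successes, deleting a uniformly random trial spares those successes with probability $1-\tau/(K+1)$. Hence

$$Q(K)\ge(1-\sqrt p)\,Q(K+1)\ge1/(7M).$$

**Step 2: The expected number of ties.** Let $X\sim\operatorname{Bin}(K,p)$. The second fact gives $Q(K)\ge(Q(K)/\mathbb P(X\ge t))^\tau$. Therefore

$$\mathbb P(X\ge t)\ge M^{1/\tau}Q(K)\ge e^{\bar h/(2A)}Q(K).$$

In the other direction, $K-t\ge0.41\tau$ gives

$$\mathbb P(X=t)=\frac{\tau(1-p)}{(K-t)p}\,\mathbb P(X=\tau)\le\frac{1.25}{Mp}.$$

Since $\mathbb P(X\le t)\ge3/4$, the number $\lambda=M\,\mathbb P(X=t\mid X\le t)$ satisfies

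$$(e^{\bar h/(2A)}-1)/7\le\lambda\le2/p.$$

**Step 3: Verifying the three properties.** Property (a) has probability at least $1/2$. Given (a), we have $|\mathcal T|\sim\operatorname{Bin}(M,\lambda/M)$. Given also $\mathcal T$, the sets it indexes are independent uniform $t$-subsets of $[K]$.

Let $N_0=\max\{2,\lfloor\min\{\lambda,p^{-1/4}\}\rfloor\}$. Step 2 shows that $\log N_0\ge c\bar h$ when $\bar h$ is large, and $N_0\ge2$ shows it when $\bar h$ is bounded.

We have $|\mathcal T|\ge N_0$ with conditional probability at least $c$. If $\lambda\ge2$, this follows from the first fact. If $\lambda<2$, split $[M]$ into two parts of size at least $M/3$. Both meet $\mathcal T$ with probability at least $(1-e^{-\lambda/3})^2\ge c$.

Two independent uniform $t$-subsets have expected overlap $t^2/K\le t\sqrt p$. Their overlap thus exceeds $0.8t$ with probability at most $1.25\sqrt p$. Among the first $N_0$ members of $\mathcal T$, this happens for some pair with probability at most $\binom{N_0}2\,1.25\sqrt p\le0.9$. Hence (a) and (c) hold together with probability at least a constant $c_1>0$.

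By Markov's inequality, for a large enough $C$, the probability that (a) holds and $|\mathcal T|>C/p$ is at most $c_1/2$. Finally, $|\mathcal T|\le\min\{M,C/p\}$ implies (b). $\square$

### C.3 PROOF OF LEMMA 8

*Proof of Lemma 8.* Take $t$ and $K$ from Lemma 7. The condition on $D$ ensures $K\le d$. Put $T_m=S_m\cap[K]$, and condition on masks satisfying (a)–(c).

**Step 1: The prior.** Draw $g\sim\mathcal N(0,I_K)$, and let $a>0$ be chosen below. To generate one observation, draw $y$ uniformly from $\{0,1\}$ and draw $Z_i\sim\mathcal N(ag_i,1)$ for $i\le K$, all independently. Set

$$\eta_i=\operatorname{sign}Z_i,\qquad x_i=\frac{1+(2y-1)\eta_i}2\quad(i\le K),\qquad x_i=0\quad(i>K).$$

Given $g$, the mean of $\eta_i$ is $\theta_i=2\Phi(ag_i)-1$, where $\Phi$ is the standard normal distribution function. The next lemma computes the risk $\mu(w)$ of a head $w$ up to second-order terms in $\theta$.

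**Lemma 10.** *Let $T\subseteq[K]$ have $|T|\le t$, and suppose $|\theta_i|\le b\le1/2$ on $T$. Put $W(T)=1+\frac{1-2\theta(T)}{|T|+1}$. Then $4F(T)\le W(T)+b^2$, and every head $w$ supported on $T$ has $4\mu(w)\ge W(T)-(2t+1)b^2$.*

**Step 2: The learner cannot resolve the ties.** Let $\tilde m=\hat m$ if $\hat m\in\mathcal T$, and $\tilde m=\min\mathcal T$ otherwise. Define

$$R=\max_{m\in\mathcal T}g(T_m)-g(T_{\tilde m})\ge0.$$

Sudakov's inequality states that $J$ centered jointly Gaussian variables at pairwise $L_2$ distance at least $s$ have expected maximum at least $cs\sqrt{\log J}$ (Boucheron et al., 2013, Chapter 13). By (c), it applies with $s^2=0.4t$ and gives

$$\mathbb E\max_{m\in\mathcal T}g(T_m)\ge c\sqrt{t\bar h}.$$

Let $\hat g$ be the posterior mean of $g$ given all labels and all the variables $Z_i$. These determine the sample. The coordinates of $\hat g$ are independent centered Gaussians with variance $Na^2/(1+Na^2)$. By (b),

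$$\mathbb E\,g(T_{\tilde m})=\mathbb E\,\hat g(T_{\tilde m})\le\mathbb E\max_{m\in\mathcal T}\hat g(T_m)\le C\sqrt{Na^2t\bar h}.$$

Thus $\mathbb ER\ge c\sqrt{t\bar h}$ whenever $Na^2\le c_2$, for a small constant $c_2$. Property (b) also gives $\mathbb ER^2\le4\,\mathbb E\max_{m\in\mathcal T}g(T_m)^2\le Ct\bar h$. By the Paley–Zygmund inequality, there is a constant $c_3>0$ with

$$\mathbb P\big(R\ge c_3\sqrt{t\bar h}\big)\ge c_3.$$

The union of the sets $T_m$ has at most $Mt\le Cke^k$ elements. For a large constant $B$, we therefore have $|g_i|\le B\sqrt k$ throughout this union, except with probability $c_3/2$. We now work on the intersection of these two events.

**Step 3: Passing to the excess risk.** Put $b=Ba\sqrt k$, which will be at most $1/2$. On the union of the sets $T_m$, we have $|\theta_i|\le b$ and $|\theta_i-\sqrt{2/\pi}\,ag_i|\le b^2$. Lemma 10 gives

$$4\mathcal E\ge W(T_{\hat m})-\min_{m\in\mathcal T}W(T_m)-(2t+2)b^2.$$

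If $\hat m\in\mathcal T$, then $t\le C\sigma$ and $v=\bar h/\sigma$ yield

$$4\mathcal E\ge\frac{2\sqrt{2/\pi}\,aR}{t+1}-(2t+6)b^2\ge c_4a\sqrt v-(2t+6)b^2.$$

If $\hat m\notin\mathcal T$, then $|T_{\hat m}|\le t-1$, and

$$4\mathcal E\ge\frac1{t(t+1)}-4b-(2t+2)b^2.$$

Choose $a=6\epsilon/(c_4\sqrt v)$, so that $b=(6B/c_4)\,\epsilon\sigma$. If $\epsilon\sigma^3$ is below a small constant, then

$$b\le\tfrac12,\qquad(2t+6)b^2\le\epsilon,\qquad\frac1{t(t+1)}-4b\ge6\epsilon.$$

In both cases $4\mathcal E\ge5\epsilon$. The requirement $Na^2\le c_2$ holds when $N\le cv/\epsilon^2$. Removing the conditioning on the masks costs a constant factor in probability, by Lemma 7. $\square$

### C.4 PROOF OF LEMMA 9

**Lemma 11.** *Let $s$ be uniform on $\{\pm1\}^K$. Suppose that the laws of the data under any two sign vectors differing in one coordinate have Kullback–Leibler divergence at most $1/50$. Then any estimate of $s$ has at least $K/4$ wrong coordinates with probability at least $1/4$.*

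We also use the fact that two Bernoulli laws with parameters $\alpha,\alpha'\in[1/4,3/4]$ have divergence at most $6(\alpha-\alpha')^2$.

*Proof of Lemma 9.* Form $K=\lfloor d/\lceil5/p\rceil\rfloor$ disjoint blocks of $\lceil5/p\rceil$ neurons, so that $D/12\le K\le D/5$. All neurons in block $i$ output $\xi_i$, where the $\xi_i$ are independent uniform signs. The remaining neurons output zero.

Put $\theta=4\sqrt{\epsilon/K}$, so that $K\theta\le1/2$. Draw $s$ uniformly from $\{\pm1\}^K$, and let $y\in\{\pm1\}$ have conditional mean $\theta\sum_is_i\xi_i$. Every predictor has the form $\sum_i\beta_i\xi_i$, and its risk exceeds the Bayes risk by $|\beta-\theta s|^2$.

Flipping one sign gives divergence at most $6N\theta^2$, which is at most $1/50$ if $N\le cD/\epsilon$. Apply Lemma 11 to the signs of the learner's coefficients. With probability at least $1/4$, its risk exceeds the Bayes risk by at least $K\theta^2/4$.

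The mask $S_1$ misses each block with probability at most $e^{-5}$. Except with probability $8e^{-5}$, it misses at most $K/8$ blocks, and then $F(S_1)$ exceeds the Bayes risk by at most $K\theta^2/8$. Hence $\mathcal E\ge K\theta^2/8=2\epsilon$ with probability at least $1/4-8e^{-5}>1/6$. $\square$

### C.5 MAIN PROOF OF THEOREM 2

*Proof of Theorem 2.* **Lower bound.** Take $\delta_0$ smaller than the failure probabilities in Lemmas 8 and 9. For suitable $c_0$ and $C_0$, Lemma 9 gives $N^*\ge cD/\epsilon$. This suffices if $v/\epsilon^2\le D/\epsilon$. Otherwise

$$\epsilon<\frac vD\le\frac v{C_0k^2}=\frac1{C_0\bar h\sigma^3},\qquad D\ge C_0k^2\ge C_0(\log2)^2\sigma.$$

For large $C_0$, Lemma 8 applies and gives $N^*\ge cv/\epsilon^2$.

**Upper bound.** We use the following consequence of Lecué (2013, Theorem A). Suppose the labels and $r$ given functions are bounded by $1$ in absolute value. Then least squares over the convex hull of those functions has excess risk at most $C\max\{r,z\}/n$, with probability at least $1-4e^{-z}$.

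Chernoff's bound gives $\max_m|S_m|\le2D+\log(4M/\delta_0)$ with probability at least $1-\delta_0/4$. Apply the cited result to $\{0\}\cup\{\pm\phi_i:i\in S_m\}$ for every $m$, with $z=\log(16M/\delta_0)$. We obtain $\epsilon_{\rm fit}\le C(D+k)/n$ with probability at least $1-\delta_0/2$.

Theorem 1 with $\delta=\delta_0/2$ has $V\le Cv$ and $\Lambda\le Ck$. Since $k+k^2\le CD$, we conclude that

$$\mathcal E\le C\big(\sqrt{v/n}+D/n\big)$$

with probability at least $1-\delta_0$. Solving for $n$ proves the upper bound in (2). $\square$

### C.6 PROOF OF THEOREM 3

*Proof of Theorem 3.* Let $K=\lfloor\log_2(M/4)\rfloor\ge1$, and let $x$ be uniform on the signed coordinate vectors $\pm e_1,\dots,\pm e_K$. The candidate that keeps the incoming weights in $S\subseteq[K]$ has the single feature

$$\phi_S(x)=\Big(\tfrac14+\tfrac14\sum_{i\in S}x_i\Big)_+.$$

Put $\theta=16\epsilon\le1/8$, draw $s$ uniformly from $\{\pm1\}^K$, and set $\beta_i=1/8+\theta s_i\in[0,1/4]$. Let $y\in\{0,1\}$ have conditional mean $1/2\pm\beta_i$ at $x=\pm e_i$. Then

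$$\mathbb E[y\phi_S]=\frac18+\frac{\beta(S)}{4K}\ \ge\ \frac1{16}+\frac{|S|}{16K}=\mathbb E\phi_S^2.$$

The best head in $[-1,1]$ is therefore $1$, and the refitted risk is $5/16-\theta\,s(S)/(2K)$.

This risk is minimized by $S^*=\{i:s_i=1\}$, which is missing from the pool with probability at most $(1-2^{-K})^M\le e^{-4}$. When $S^*$ is present, $\mathcal E\ge\theta\,|S_{\hat m}\triangle S^*|/(2K)$.

Flipping one sign gives divergence at most $24N\theta^2/K$. If $N\le cK/\epsilon^2$, Lemma 11 shows that $\mathcal E\ge\theta/8=2\epsilon$ with probability at least $1/4-e^{-4}>1/5$. Since $K\ge c\log M$, the theorem follows. $\square$

### C.7 PROOFS FOR TECHNICAL LEMMAS

#### C.7.1 PROOF OF LEMMA 10

*Proof of Lemma 10.* For $w$ supported on $T$,

$$2(y-\langle w,x\rangle)=(1-w(T))+(2y-1)(1-\langle w,\eta\rangle).$$

The sign $2y-1$ is centered and independent of $\eta$. Hence

$$4\mu(w)=1+\big[(1-w(T))^2+|w|^2\big]-2\langle w,\theta\rangle+\langle w,\theta\rangle^2-\sum_iw_i^2\theta_i^2.$$

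Let $w^0=\mathbf 1_T/(|T|+1)$ and $u=w-w^0$. The bracket equals $1/(|T|+1)+u(T)^2+|u|^2$. Since $\|w^0\|_1<1$ and $|\langle w^0,\theta\rangle|\le b$, taking $u=0$ proves the first claim.

For the second claim, use $|w|^2\le2|u|^2+1/2$ and $b\le1/2$ to obtain

$$4\mu(w)-W(T)\ge\tfrac12|u|^2-2b\sqrt t\,|u|-\tfrac12b^2\ge-(2t+1)b^2.\qquad\square$$

#### C.7.2 PROOF OF LEMMA 11

*Proof of Lemma 11.* By Pinsker's inequality, the laws for adjacent sign vectors have total variation distance at most $0.1$. Each coordinate is therefore estimated wrongly with probability at least $0.45$. If $\pi$ is the probability of at least $K/4$ errors, then $0.45\le\pi+(1-\pi)/4$. This gives $\pi>1/4$. $\square$
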